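# Discrete Games in Endogenous Networks without Gumbel Shocks: How Large Must Meetings Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Badev's $k$-player dynamic, an agent revises her action and $k-1$ links at once. With Gumbel shocks, the stationary distribution is the same exponential random graph model for every $k$. I ask what happens under other shocks. Exact invariance for all payoffs characterizes the Gumbel law, but large meetings can substitute for it. Consider dense networks of $n$ agents of finitely many types, with uniform meetings, a weak triangle externality, and non-Gumbel shocks with a regular exponential tail, such as logistic or Laplace. (a.) With nonzero reciprocity and moderate peer effects there is a sharp threshold $k^*$ of order $\log n$, whose constant is set by a Rényi entropy of a single link. The total variation distance to the Gumbel likelihood tends to one for $k$ between a constant and $(1-\varepsilon)k^*$, and to zero for $k\ge(1+\varepsilon)k^*$. (b.) With peer effects of any strength, including those that create several social norms, a sufficiently large multiple of $\log n$ makes the Gumbel likelihood asymptotically exact at every state.

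**JEL Codes:** D85, C73, C25

*Keywords:* Social Networks, Random Utility, Exponential Random Graphs, Equilibrium Ranking.

## 1 Introduction

An observer of a friendship network rarely knows how many friendships people reconsider at a time. Badev (2017) shows that she may not need to know. In his $k$-player dynamic ($k$-PD), an agent chooses among $2^k$ bundles of an action and $k-1$ links, and each bundle carries its own preference shock. If the shocks are Gumbel, the stationary distribution is proportional to the exponential of the game's potential, whatever $k$ is. His likelihood and his probabilistic ranking of equilibria both rest on this fact.

The $k$-PD also has a stationary distribution $\pi_k$ under other shocks, and the literature has not described it. Two forces compete. A larger meeting offers more bundles, so the winning shock lies further in the tail, and an exponential tail makes choices nearly logit. On the other hand, small departures from logit are repeated across $n^2$ links and over unlimited time. Can large meetings replace the Gumbel assumption, and how large must they be?

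I answer this for dense networks with finitely many types, uniform meetings, a weak triangle externality, and shocks whose tail is exponential with an exponentially small correction.

Theorem 1 locates the threshold when reciprocity is nonzero and peer effects are moderate. For logistic or Laplace shocks it has a simple description. Pick one of an agent's potential links at random and redraw it by the logit rule. Let $\gamma$ be the probability that its status does not change, for the type of agent for whom this is most likely. Then
$$k^*=\frac{\log n}{\log(1/\gamma)} .$$
Across a window of width $O(\log\log n)$ around $k^*$, the distribution $\pi_k$ passes from being asymptotically singular to the Gumbel likelihood to being indistinguishable from it.

Theorem 2 allows peer effects of any strength. The population may then have several norms and take exponentially long to move between them, so a small bias has ample time to shift their weights. Nevertheless, once $k$ exceeds a large enough multiple of $\log n$, the ratio of $\pi_k$ to the Gumbel likelihood tends to one uniformly over all $2^{n^2}$ states.

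### Related literature

The exponential form of the stationary distribution goes back to Blume (1993). Its network versions in Mele (2017), Badev (2017, 2021) and Betancourt (2025) assume extreme value shocks, as does the recent invariance result for teams in Badev (2026). Blume (2003) studies other noise specifications in binary coordination games as noise vanishes. Here the noise is fixed and the menu grows.

Yellott (1977) characterizes the Gumbel law by Luce's axiom, and Proposition 1 below is a reduction to his theorem. Sandomirskiy et al. (2026) characterize random coefficients logit through consistency across separable decisions. Logit limits for large menus are known from extreme value theory (Dagsvik, 1994; Menzel, 2015). Menzel (2021) controls their error in a static model of pairwise stable networks. Lemma 1 is a second-order expansion of this kind. My contribution is to determine when that error survives in the stationary distribution.

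Among perturbation results for Markov chains, the closest are Lin, Liu and Smith (2024) and Lin, Smith and Zhao (2026). They show that local samplers can tolerate one-step errors of roughly the inverse square root of the mixing time. Theorem 1 requires a finer argument, because its threshold is set by the mean absolute one-step error, which is much smaller than the root mean square. It also supplies the matching converse.

Without mixing assumptions, the classical relative error bound grows with the number of states (O'Cinneide, 1993; see Thiede et al., 2015, for refinements). For the $k$-PD, Theorem 2 replaces that number by a polynomial in $n$. The proofs borrow from the relative entropy method of Yau (1991) and from the decomposition of a chain into overlapping pieces (Madras and Randall, 2002).

Section 2 sets up the model and explains the focus on exponential tails. Section 3 states the two theorems and Section 4 concludes. The appendix contains the proofs.

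## 2 A Model with General Shocks

### 2.1 Players and preferences

Agent $i\in\{1,\dots,n\}$ chooses an action $a_i\in\{0,1\}$ and directed links $g_{ij}\in\{0,1\}$, $j\ne i$. The state is $S=(a,g)$. Payoffs are those of Badev's equation (1), with the externalities scaled for a dense network:
$$u_i(S)=a_i\Big(v_i+\frac1n\sum_{j\neq i}a_j(h+\phi g_{ij}g_{ji})\Big)+\sum_{j\ne i}g_{ij}\theta_{ij},\qquad \theta_{ij}=w_{ij}+mg_{ji}+\frac qn\sum_l g_{jl}g_{li}.$$
Here $h$ and $\phi$ are the aggregate and local peer effects, $m$ is reciprocity, and $q$ is the triangle externality. The game has potential
$$\mathcal P(S)=\Phi(g)+\sum_i v_ia_i+\frac1{2n}\sum_{i\ne j}a_ia_j(h+\phi g_{ij}g_{ji}),$$
$$\Phi(g)=\sum_{i,j} w_{ij}g_{ij}+\frac m2\sum_{i,j} g_{ij}g_{ji}+\frac q{3n}\sum_{i,j,l} g_{ij}g_{jl}g_{li}.$$

In asymptotic statements, $n\to\infty$, the parameters are fixed, and $k$ may depend on $n$. There are $L$ types, each with a population share bounded away from zero, and $v_i$ and $w_{ij}$ depend only on types. Positive constants $c,C$ may change from line to line and never depend on $n$, $k$ or $S$. I write $\asymp$ for equality up to such constants.

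### 2.2 The $k$-player dynamic

Each period, a uniformly chosen agent $i$ meets a uniformly chosen set $J$ of $k-1$ others. She may revise the block $B=\{a_i\}\cup\{g_{ij}:j\in J\}$. She picks the bundle $x\in\{0,1\}^B$ that maximizes her payoff plus a shock $\epsilon_x$.

**Assumption 1.** *The shocks are i.i.d. across bundles and periods. Their c.d.f. $F$ is continuous, and $F(t)<1$ for all $t$.*

This assumption is maintained throughout. It gives every bundle positive probability, so there is a unique stationary distribution $\pi_k$. Under standard Gumbel shocks, $\pi_k=\pi\propto e^{\mathcal P}$ for every $k$ (Badev, 2017, Theorem 1).

**Proposition 1.** [Exact invariance] *Let $F$ be strictly increasing and fix $2\le k<k'\le n$. Then $\pi_k=\pi_{k'}$ for all values of $(v_i),(w_{ij}),h,\phi,m,q$ if and only if $F$ is Gumbel up to location and scale.*

For other shocks one can hope only for approximate invariance. Whether it holds depends on the tail.

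**Proposition 2.** [Light and long tails] *Let $k\to\infty$.*

1. *If $\mathbb E|\epsilon|<\infty$ and $\mathbb Ee^{\lambda\epsilon}<\infty$ for all $\lambda>0$, then the loss $\max(\theta_{ij},0)-\theta_{ij}g_{ij}$, averaged over links, has $\pi_k$-expectation $o(1)$.*
2. *If $(1-F(t+1))/(1-F(t))\to1$ as $t\to\infty$, then $\pi_k(g_{ij}=1)\to1/2$ for every link.*

Thus large meetings remove the noise from link choices under normal shocks, and remove the effect of payoffs on link probabilities under Student shocks. Exponential tails lie between these cases.

## 3 Large Meetings and the Likelihood

### 3.1 A single meeting

**Assumption 2.** *$F$ has a density on a right half-line, and for some $b\ne0$ and $\rho'>\rho>0$,*
$$F'(t)/F(t)=e^{-t}\big(1+be^{-\rho t}+O(e^{-\rho't})\big)\qquad(t\to\infty).$$

For the Gumbel law the left side is exactly $e^{-t}$, so the leading term normalizes location and scale. Logistic shocks have $(\rho,b)=(1,-1)$. Exponential shocks and shifted Laplace shocks have $(\rho,b)=(1,1)$.

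Fix the coordinates outside $B$. Let $p_B$ be the agent's choice distribution, and let $z_B$ be the logit one, which is the conditional distribution of $\pi$ on $B$. Put
$$R_B=p_B/z_B,\qquad \Delta_B=\sum_xz_B(x)^{1+\rho}.$$

**Lemma 1.** *Under Assumption 2, for all sufficiently large $k$,*
$$R_B(x)-1=b\,\Gamma(1+\rho)\big(z_B(x)^\rho-\Delta_B\big)+O\big(e^{-ck}(z_B(x)^\rho+\Delta_B)\big).$$

Relative to logit, the better bundles are chosen too often if $b>0$ and too rarely if $b<0$.

### 3.2 The threshold

**Assumption 3.** $\tanh(|m|/4)+|q|/2<1$.

Any reciprocity is allowed, provided that the triangle externality, of either sign, is small enough.

Let $\pi^\circ\propto e^{\Phi}$ be the model with links only, and let $E^\circ$ be its expectation. Write $\sigma(t)=1/(1+e^{-t})$ and $\psi(t)=\sigma(t)^{1+\rho}+\sigma(-t)^{1+\rho}$. Define
$$\gamma_i=\frac1{n-1}\sum_{j\ne i}E^\circ\psi(\theta_{ij}),\qquad \gamma=\max_i\gamma_i,\qquad k^*=\frac{\log n}{\log(1/\gamma)}.$$
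The numbers $\gamma_i$ are bounded away from $0$ and $1$. The quantity $\rho^{-1}\log(1/\gamma_i)$ is a conditional Rényi entropy, of order $1+\rho$, of a random link of agent $i$.

**Theorem 1.** [Threshold] *Suppose Assumptions 2 and 3 hold.*

1. *Let $m\ne0$. There is a constant $k_0$ such that, if $k\ge k_0$ and $n\gamma^k/\log n\to\infty$, then $\|\pi_k-\pi\|_{TV}\to1$.*
2. *Let $|h|+|\phi|<4$. If $n\gamma^k\log n\to0$, then $\mathrm{KL}(\pi_k\|\pi)\to0$, and hence $\|\pi_k-\pi\|_{TV}\to0$.*

Part 1 covers $k_0\le k\le(1-\varepsilon)k^*$ and part 2 covers $k\ge(1+\varepsilon)k^*$. The intuition is that a meeting biases a link by an amount of order $\gamma^k$, and a sample of $n^2$ links reveals any bias larger than $1/n$.

For example, take logistic shocks, $w_{ij}=-1$, $m=2$ and $q=0$. Then $|\theta_{ij}|=1$ always, $\gamma\approx0.607$, and $k^*\approx2.0\log n$.

### 3.3 Probabilistic ranking with multiple norms

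Closeness in total variation says nothing about the relative weights of rare states, and part 2 above excludes strong peer effects. A ranking of equilibria needs both. For instance, with $\phi=0$, $h>4$ and $v_i=-h/2$, actions under $\pi$ follow a low-temperature Curie–Weiss model with two norms.

**Theorem 2.** [Uniform likelihood] *Suppose Assumptions 2 and 3 hold, and let $h$ and $\phi$ be arbitrary. There are $K,c>0$ such that, for large $n$ and all $K\log n\le k\le n$,*
$$\max_S\left|\log\frac{\pi_k(S)}{\pi(S)}\right|\le e^{-ck}.$$

In this range, any two states whose potentials differ by more than $2e^{-ck}$ are ranked by $\pi_k$ as they are under Gumbel shocks. The probability of every event, however rare, is correct up to a factor $1+o(1)$.

### 3.4 Discussion

Theorem 2 gives $\|\pi_n-\pi\|_{TV}\to0$, so Theorem 1 remains true with $\pi_n$ in place of $\pi$. It is therefore also a statement about invariance in $k$. With payoffs and shocks known, one network reveals whether meetings have size $k$ or size $n$ under the conditions of part 1. Under those of part 2, no test does better than chance asymptotically.

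The threshold is set by the type whose links are most predictable. Such agents face the fewest serious alternatives in a meeting, so their choices approach logit most slowly.

## 4 Concluding Remarks

Under the stated conditions, logarithmic meetings can replace the Gumbel assumption, and the required size can be computed from the link model. The comparison is with the likelihood at the true parameters. I do not determine the best-fitting parameters below the threshold.

The results do not cover sparse networks, strong triangle externalities, or tails such as the gamma that approach the exponential more slowly. With strong peer effects and $m\neq0$, the theorems show that the transition occurs at order $\log n$, but they do not identify its constant.

## Appendix A. Proofs

In a meeting of agent $i$, the numbers $\theta_{ij}$ are bounded and do not depend on her own choices. Up to a constant, a bundle pays $\sum_{j\in J}\theta_{ij}g_{ij}$ plus $a_i$ times a bounded term, which is affine in her links with coefficients $O(1/n)$. Two facts follow.

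- Under $z_B$, the links are independent given $a_i$, with log-odds $\theta_{ij}+O(1/n)$.
- With $s_{ij}=\sigma((2g_{ij}-1)\theta_{ij})^\rho$,
$$z_B^\rho\asymp\prod_{j\in J}s_{ij},\qquad \Delta_B\asymp\prod_{j\in J}\psi(\theta_{ij}),\qquad e^{-Ck}\le z_B\le Ce^{-ck}.\tag{1}$$

The symbol $\operatorname{avg}$ denotes a uniform average.

### Proof of Proposition 1

Sufficiency is Badev's theorem. For necessity, set $h=m=q=0$ and keep $v_1,w_{12},\phi$ finite. Send $v_2$ and $w_{21}$ to $+\infty$ and all other $v_i,w_{ij}$ to $-\infty$. The limiting chain has a single recurrent class, so the stationary distributions converge. In that class only $(a,g)=(a_1,g_{12})$ varies, and its four values have arbitrary payoffs up to a common constant.

Let $p(a,g)$ be the choice probabilities among all four values, and let $\beta(a\mid g)$ be the binary choice probabilities with $g$ fixed. Agent 1's meeting includes agent 2 with probability $\alpha=(k-1)/(n-1)$. The stationary distribution is therefore
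$$\alpha\,p(a,g)+(1-\alpha)\,p(g)\,\beta(a\mid g).$$
Equality for two values of $\alpha$ forces $p(a\mid g)=\beta(a\mid g)$. So the odds between two alternatives are unchanged by adding two more. Sending one added payoff to $-\infty$ gives Luce's axiom for triples.

Yellott (1977) proves that i.i.d. additive shocks with a continuous, strictly increasing c.d.f. satisfy this axiom for all triples of payoffs only if they are Gumbel. ∎

### Proof of Proposition 2

*Part 1.* The expected payoff of the chosen bundle is within $\mathbb E\max_x\epsilon_x-\mathbb E\epsilon$ of the best payoff. This gap is $o(k)$, because $\mathbb E\max_x\epsilon_x\le(k\log2+\log\mathbb Ee^{\lambda\epsilon})/\lambda$ for every $\lambda>0$.

On the block, the payoff equals $\Phi$ up to a constant and a bounded term. Hence the expected one-step change in $\Phi$ is at least $(k-1)$ times the average loss, minus $o(k)$. Under $\pi_k$ that change has mean zero.

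*Part 2.* Pair the bundles $x,x'$ that differ only in link $ij$. Their payoffs differ by at most $C$. Fix $y$. Let $Y$ be the larger of $y$ and the shock that $x$ needs to beat all bundles outside the pair.

If $x$ wins with a shock above $y$, then $\epsilon_x>Y$. Conversely, $x'$ wins if $\epsilon_{x'}>Y+C$ and $\epsilon_x\le y$. By independence and the tail condition,
$$\Pr(x'\text{ wins})\ge(1-\delta_y)\Pr(x\text{ wins},\ \epsilon_x>y),$$
where $\delta_y\to0$ as $y\to\infty$.

The best bundle has $k$ neighbors with payoffs within $C$ of its own. So the winning shock is at most $y$ with probability at most $F(y+C)^k$. Sum over pairs, in both directions, and let $k$ and then $y$ grow. Every revision sets $g_{ij}=1$ with probability $1/2+o(1)$, uniformly in the state, which proves the claim. ∎

### Proof of Lemma 1

Write $z_x=z_B(x)$ and normalize payoffs to $\log z_x$. Let
$$H(s)=\prod_yF(-\log(sz_y)),\qquad s_1=(\max_y z_y)^{-1/2}.$$
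Thus $H(s)$ is the probability that the highest realized utility is at most $-\log s$. For large $k$ and $s\le s_1$, all arguments of $F$ lie in the half-line of Assumption 2. Integrating over the winning utility gives
$$R_B(x)=\int_0^{s_1}\big(1+b(sz_x)^\rho+O((sz_x)^{\rho'})\big)H(s)\,ds+O\big(H(s_1)/z_x\big).$$

Assumption 2 also gives $-\log F(t)=e^{-t}(1+O(e^{-\rho t}))$. By (1), $H(s)=\exp\{-s(1+O(e^{-ck}))\}$ on $[0,s_1]$. Hence $H(s_1)$ is doubly exponentially small in $k$, and $\int_0^{s_1}s^\rho H\,ds=\Gamma(1+\rho)+O(e^{-ck})$. Therefore
$$R_B(x)=A+b\Gamma(1+\rho)z_x^\rho+O(e^{-ck}z_x^\rho),$$
with $A$ independent of $x$. Subtract from this identity its average under $z_B$, whose left side is $1$. ∎

### Two auxiliary lemmas

A coordinate $e$ is an action or a link. Let $E$ denote expectation under $\pi$. For a set $A$ of coordinates, $E_A$, $\operatorname{Var}_A$ and $\operatorname{Ent}_A$ are conditional on the coordinates outside $A$. Here $\operatorname{Ent}G=E[G\log G]-EG\log EG$.

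Let $r_e=\Pr(e\in B)$. It equals $1/n$ for actions and $r=(k-1)/(n(n-1))$ for links. Since $E\operatorname{Ent}_eG\le E\operatorname{Ent}_BG$ whenever $e\in B$,
$$\frac k{2n^2}\sum_eE\operatorname{Ent}_eG\le\sum_er_eE\operatorname{Ent}_eG\le k\operatorname{avg}_BE\operatorname{Ent}_BG.\tag{2}$$
The same holds for variances.

I use the following result of Marton (2019), in the form given by Götze, Sambale and Sinulis (2019, Theorem 4.2). For a positive measure on a finite product space, let $\mathsf A_{ee'}$ be the largest total variation change in the conditional law of $e$ caused by changing $e'$. Suppose one-coordinate conditional probabilities are at least $c$ and $\|\mathsf A\|_{2\to2}\le1-c$. Then, under that measure,
$$\operatorname{Ent}G\le C\sum_eE\operatorname{Ent}_eG\qquad(G\ge0).\tag{3}$$
Linearizing (3) gives the same inequality for variances. Herbst's argument gives
$$\log Ee^{G-EG}\le C\sum_ec_e^2\tag{4}$$
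whenever flipping $e$ changes $G$ by at most $c_e$.

**Lemma 2.** *Under Assumption 3 and for large $n$, (3) holds for $\pi^\circ$ and for every $\pi(\cdot\mid a_{-i})$. It holds for $\pi$ if also $|h|+|\phi|<4$. For all $h,\phi$, the link marginal of $\pi$ has a density that is bounded in $L^2(\pi^\circ)$.*

*Proof.* All conditional log-odds are bounded. The link–link block of $\mathsf A$ has row and column sums at most $\tanh(|m|/4)+|q|/2+O(1/n)$. For the action–action block they are at most $(|h|+|\phi|)/4$, and this block vanishes when at most one action is free.

The off-diagonal blocks have entries $O(1/n)$, with at most two nonzero entries per link and $2n$ per action. Their norms are $O(n^{-1/2})$. This proves the first two claims.

The density of $\pi(g\mid a)$ with respect to $\pi^\circ$ is $e^G/E^\circ e^G$, where each link changes $G$ by at most $|\phi|/n$. By (4) and Jensen's inequality, its second moment is bounded uniformly in $a$. Now average over $a$. ∎

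From now on put
$$f=\pi_k/\pi,\qquad D=\operatorname{avg}_B(R_B-1).$$
Note that $E_BR_B=1$, so $ED=0$.

**Lemma 3.** *For every concave $C^1$ function $W$ on $(0,\infty)$,*
$$\operatorname{avg}_BE\big[W(E_Bf)-W(f)\big]\le E\big[D\,(W(f)-fW'(f))\big].$$

*Proof.* Stationarity says that $f=\operatorname{avg}_BR_BE_Bf$. Concavity gives $W(E_Bf)\le W(f)+W'(f)(E_Bf-f)$. Multiply by $R_B$ and average over $B$:
$$\operatorname{avg}_BR_BW(E_Bf)\le(1+D)W(f)-DfW'(f).$$
Take expectations and use $E_BR_B=1$. ∎

### Proof of Theorem 1

Put $\omega=n\gamma^k$ and
$$V_i=\operatorname{avg}_j\psi(\theta_{ij}),\qquad V_i'=\operatorname{avg}_js_{ij},\qquad \Theta_i=\operatorname{avg}_j\theta_{ij}^2,\qquad U_i=\max(V_i,V_i').$$
Then $E^\circ V_i=E^\circ V_i'=\gamma_i$. Flipping a link changes each of these statistics by $O(1/n)$ if the link touches $i$, and by $O(1/n^2)$ otherwise. The statistics $V_i$ and $\Theta_i$ do not depend on $i$'s outgoing links.

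By (1) and Lemma 1, we can choose $\eta=Ce^{-ck}$ so that $|R_B-1|\le\eta$ and $U_i^k\le\eta$ everywhere.

I also use a sampling fact. Let $k=O(\log n)$, and consider a product of at most $k$ factors in $[c,1]$, indexed by distinct random agents. Its mean is comparable to the product of the means of the factors, because each successive conditional mean is within a factor $1+O(k/n)$ of the unconditional one.

**Part 1.** The hypothesis implies $k=O(\log n)$. The plan is to start the $k$-PD from $\pi$ and show that $\Phi$ drifts through many disjoint intervals.

Fix large integers $Q$ and $M$. Put $t_l=\lceil Q^ln/(k\gamma^k)\rceil$ for $1\le l\le M$, and $T=t_M$. Then
$$Tk/n^2=O(1/\omega)=o(1/\log n),\qquad Tk^2=o(n^2).\tag{5}$$
In this part, $O(\cdot)$ and $o(\cdot)$ terms involving the horizon $T$ may depend on $Q$ and $M$. Named constants do not.

*Step 1: the state stays typical.* Let $\mathcal G$ be the set of networks on which every $V_i$ and $\Theta_i$ is within $2/\log n$ of its $\pi^\circ$-mean. By (4) and Lemma 2, the initial network satisfies these bounds with $1/\log n$, with probability $1-o(1)$.

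A period revises at most one link into $i$, and does so with probability at most $k/n$. By (5) and Chernoff's bound, with probability $1-o(1)$ every agent has $o(n/\log n)$ incoming links revised up to time $T$. In total at most $Tk=o(n^2/\log n)$ links are revised. Hence the exit time $\tau$ from $\mathcal G$ exceeds $T$ with probability $1-o(1)$.

Conditioning on all links except $g_{ji}$ shows that $E^\circ\theta_{ij}^2\ge cm^2$. The type that attains $\gamma$ has a positive share. So on $\mathcal G$,
$$\Theta_i\asymp1,\qquad \operatorname{avg}_B\Delta_B\asymp\operatorname{avg}_iV_i^k\asymp\gamma^k.\tag{6}$$

*Step 2: the drift.* Consider the link-only logit chain, which redraws the links of $B$ independently with probabilities $\sigma(\theta_{ij})$. It preserves $\pi^\circ$. Its drift of $\Phi$ is
$$\Lambda(g)=r\sum_{i\ne j}\theta_{ij}(\sigma(\theta_{ij})-g_{ij}).$$
Flipping one link changes the vector $\theta$ by $O(1)$ in $\ell^1$. Thus $\Lambda$ is $Cr$-Lipschitz in Hamming distance.

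Under the distribution $z_B^{1+\rho}/\Delta_B$, link $ij$ has probability $\sigma((1+\rho)\theta_{ij})+O(1/n)$. By Lemma 1, the drift of $\Phi$ under the $k$-PD is $\Lambda+X$, where
$$X=b\Gamma(1+\rho)\operatorname{avg}_B\Delta_B\sum_{j\in J}\theta_{ij}\big[\sigma((1+\rho)\theta_{ij})-\sigma(\theta_{ij})\big]+O\big(ke^{-ck}\operatorname{avg}_B\Delta_B+k/n\big).$$
Each summand is comparable to $\theta_{ij}^2$. By (1) and the sampling fact, the main term has the sign of $b$ and size comparable to $k\operatorname{avg}_iV_i^k\Theta_i$. For $k\ge k_0$ and large $n$, (6) and $\omega\to\infty$ give
$$\operatorname{sign}(b)X\asymp k\gamma^k\quad\text{on }\mathcal G.\tag{7}$$

*Step 3: coupling.* Run the link-only chain $\tilde g_t$ from $\tilde g_0=g_0$, with the same meetings. Compare $p_B$ with $z_B$, then $z_B$ with the link-only rule at $g_t$, and then that rule with the one at $\tilde g_t$. This gives a coupling in which the expected number of revised links that disagree is at most
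$$Ck\Delta_B+Ck/n+\sum_{j\in J}|\theta_{ij}(g_t)-\theta_{ij}(\tilde g_t)|.$$
Let $d_t$ be the Hamming distance between the two networks. Before $\tau$, its expected increment is at most $Ck\gamma^k+Crd_t$. Since $rT\to0$, we get $\mathbb Ed_{t\wedge\tau}=O(n)$ for $t\le T$.

Now decompose
$$\Phi(g_t)-\Phi(\tilde g_t)=\sum_{s<t}X(S_s)+\sum_{s<t}\big(\Lambda(g_s)-\Lambda(\tilde g_s)\big)+\text{a martingale}.$$
On $\{\tau>T\}$ the second sum has expected absolute value $O(rTn)=o(n)$. The martingale has increments $O(k)$, so its variance is $o(n^2)$ by (5). By (7), with probability $1-o(1)$,
$$c_1Q^ln\le\operatorname{sign}(b)\big(\Phi(g_{t_l})-\Phi(\tilde g_{t_l})\big)\le C_1Q^ln.$$

The density of $\tilde g_t$ stays bounded in $L^2(\pi^\circ)$, and $\Phi$ has variance at most $Cn^2$ under $\pi^\circ$. By the Chebyshev and Cauchy–Schwarz inequalities, the $k$-PD at time $t_l$ therefore lies in
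$$A_l=\big\{S:\ \tfrac12c_1Q^ln\le\operatorname{sign}(b)(\Phi-E^\circ\Phi)\le2C_1Q^ln\big\}$$
with probability at least $1-C/Q-o(1)$. For $Q>4C_1/c_1$ these sets are disjoint.

*Step 4: conclusion.* Let $P$ be the transition matrix of the $k$-PD. Let $\nu=\min(\pi,\pi_k)$, which has mass $|\nu|=1-\|\pi_k-\pi\|_{TV}$. We have $\nu P^t\le\pi_k$ and $\nu P^t\le\pi P^t$. Hence
$$\pi_k(A_l)\ge|\nu|-(\pi P^{t_l})(A_l^c)\ge|\nu|-C/Q-o(1).$$
Summing over $l$ gives $\limsup|\nu|\le1/M+C/Q$. Let $M,Q\to\infty$.

**Part 2.** The hypothesis implies $k\ge c\log n$. Put $I=\operatorname{avg}_BE\operatorname{Ent}_Bf$. Lemma 3 with $W(y)=-y\log y$, together with (2) and (3), gives
$$I\le E[Df],\qquad \mathrm{KL}:=\mathrm{KL}(\pi_k\|\pi)\le Cn^2I.\tag{8}$$
Since $|D|\le\eta$, this settles the case $k\ge K\log n$ for a large constant $K$. Assume now that $k\le K\log n$. The key step is to average the errors over meetings before squaring them.

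*Step 1: decomposing $D$.* Order $J$ at random as $j_1,\dots,j_{k-1}$. For $0\le l\le k-1$, let $Y_l$ be the conditional mean of $R_B-1$ under $z_B$, given $a_i$ and the first $l$ links. Put $\zeta_B=E_{a_i}Y_0$. Then
$$R_B-1=\zeta_B+(Y_0-\zeta_B)+\sum_{l\ge1}(Y_l-Y_{l-1}).$$
Assign $Y_0-\zeta_B$ to the coordinate $a_i$, and $Y_l-Y_{l-1}$ to $g_{ij_l}$. A term assigned to $e$ has zero mean under $E_e$. For links, this uses their conditional independence given $a_i$.

Lemma 1 and (1) give
$$|Y_l|\le C\prod_{l'\le l}s_{ij_{l'}}\prod_{l'>l}\psi(\theta_{ij_{l'}})+C\prod_{j\in J}\psi(\theta_{ij}).$$
Let $\xi_e$ be the average, over meetings and orders, of the term assigned to $e$, taken to be zero when $e\notin B$. By the sampling fact, for a coordinate $e$ chosen by agent $i$,
$$E_e\xi_e=0,\qquad|\xi_e|\le Cr_eU_i^k.$$
Moreover, $D=\sum_e\xi_e+\operatorname{avg}_B\zeta_B$.

The links in $B$ move the log-odds of $a_i$ by $O(k/n)$, and $E_BY_0=0$. Hence $E_B\zeta_B=0$ and $|\zeta_B|\le Ck\eta/n$.

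*Step 2: bounding $I$.* If $E_A\xi=0$, Pinsker's inequality gives
$$|E_A[\xi f]|\le\max_A|\xi|\,\sqrt{2\,E_Af\,\operatorname{Ent}_Af},$$
where the maximum is over the coordinates in $A$. Apply this to each $\xi_e$ and each $\zeta_B$. Flipping one coordinate changes $U_i^k$ by a bounded factor, and the $r_e$ of one agent's coordinates sum to $k/n$. Cauchy–Schwarz and (2) then give
$$E[Df]\le C\big(k\,E[f\operatorname{avg}_iU_i^{2k}]\big)^{1/2}(kI)^{1/2}+C\frac{k\eta}n\,I^{1/2}.$$
Combining this with (8),
$$\mathrm{KL}\le Ck^2\big(n^2E[f\operatorname{avg}_iU_i^{2k}]+\eta^2\big).\tag{9}$$

*Step 3: atypical agents.* Let $N$ count the agents with $V_i>\gamma_i+1/k$. For a set $A$ of $s$ agents, the function $\sum_{i\in A}V_i$ has $\sum_ec_e^2\le Cs/n$. By (4), all agents in $A$ are counted with $\pi^\circ$-probability at most $e^{-csn/k^2}$. With $\lambda=cn/(2k^2)$,
$$E^\circ e^{\lambda N}\le\sum_Ae^{\lambda|A|}e^{-2\lambda|A|}=(1+e^{-\lambda})^n\le2.$$
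Lemma 2 gives $Ee^{\lambda N/2}\le C$. The variational inequality for relative entropy then yields
$$E[fN]\le Ck^2(\mathrm{KL}+1)/n.$$
The same argument applies to $V_i'$.

An agent in neither count has $U_i^{2k}\le C\gamma^{2k}$, and every agent has $U_i^{2k}\le\eta^2$. So (9) becomes
$$\mathrm{KL}\le Ck^2\omega^2+Ck^4\eta^2(\mathrm{KL}+1).$$
Both $k\omega$ and $k^4\eta^2$ tend to zero, and so does $\mathrm{KL}$. ∎

### Proof of Theorem 2

As above, $|R_B-1|\le\eta=Ce^{-ck}$. I show that the range of $\log f$ has length at most $Cn^{L+4}\eta$. This range contains zero, so the theorem follows for large $K$.

*Step 1: truncation.* For $0<t<t'$, let $\chi(y)=\min(t',\max(t,y))$ and choose $W$ with $W'=-\chi$. Then $W(y)-yW'(y)=\chi(y)^2/2$ up to a constant. Since $\chi$ is nondecreasing and 1-Lipschitz,
$$W(E_Bf)-E_BW(f)=E_B\int_{E_Bf}^{f}\big(\chi(y)-\chi(E_Bf)\big)dy\ge\tfrac12\operatorname{Var}_B\chi(f).$$
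Write $\chi$ for $\chi(f)$. Lemma 3 gives $\operatorname{avg}_BE\operatorname{Var}_B\chi\le E[D\chi^2]$. Apply the variance form of (3) to $\pi(\cdot\mid a_{-i})$, and then use (2). This yields
$$\operatorname{avg}_iE\operatorname{Var}(\chi\mid a_{-i})\le Cn^2E[D\chi^2].\tag{10}$$

*Step 2: cells.* A *cell* is a set of states obtained by choosing $i$ and fixing $a_{-i}$. Both $\pi$ and $f$ are invariant under permutations of agents that preserve types. So the conditional distribution of $f$ on a cell depends only on the type of $i$ and on the number of other agents of each type with action 1. There are at most $Ln^L$ such distributions.

Call an interval $(t,t')$ *light* in a cell if, under $\pi$ conditioned on that cell,
$$\Pr(t<f<t')\le\mu:=\min\{\Pr(f\le t),\Pr(f\ge t')\}.$$
Across an interval that is not light, one of the two tail probabilities more than doubles. Every state has conditional probability at least $e^{-Cn^2}$. So in a family of disjoint intervals, at most $Cn^2$ fail to be light in a given cell, and at most $Cn^{L+2}$ fail to be light in some cell.

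Put $\delta=C_2n^2\eta$, with $C_2$ a large constant. For large $K$ we have $\delta\le1$. Suppose that the range of $\log f$ is longer than a large multiple of $n^{L+2}\delta$. Then some interval $(t,t')\subset[\min f,\max f]$ with $t'=te^\delta$ is light in every cell.

*Step 3: contradiction.* In each cell the larger of the two tails has probability at least $1/3$. Hence
$$\operatorname{Var}(\chi\mid a_{-i})\ge(t'-t)^2\mu/3.$$
Let $y_i\in\{t,t'\}$, a function of $a_{-i}$, be the value of $\chi$ on the larger tail. Lightness gives $E[|\chi-y_i|\mid a_{-i}]\le2(t'-t)\mu$.

A meeting of agent $i$ does not change $y_i$. Writing $\bar\mu=\operatorname{avg}_iE\mu$, we obtain
$$E[D\chi^2]=\operatorname{avg}_BE[(R_B-1)(\chi^2-y_i^2)]\le4\eta t'(t'-t)\bar\mu.$$
Inserting both bounds in (10) gives
$$(1-e^{-\delta})\bar\mu\le Cn^2\eta\,\bar\mu.$$
For large $C_2$ this forces $\bar\mu=0$. By lightness, every cell then lies wholly in $\{f\le t\}$ or wholly in $\{f\ge t'\}$.

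Any two states that differ in one coordinate share a cell, so all states lie on the same side. This contradicts $\min f\le t<t'\le\max f$. ∎
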